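# ONE THRESHOLD SUFFICES: A SHORT PROOF OF THE EQUAL ERROR RATE THEOREM FOR MIRRORMARK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-bit watermarks for large language models (LLMs) are useful only if they can be detected reliably. The main theorem of the MirrorMark paper gives the decay of a theoretical equal error rate (EER), computed from Gaussian score distributions, for Gumbel-max and tournament sampling. Its derivation uses a perturbation with no remainder estimate, polygamma functions, and folded-normal moments. We give a short proof of both parts that needs none of these. The EER lies between the two error rates at every threshold, so it suffices to examine one threshold at which their exponents agree. This recovers the leading constants and the cost of each message bit, with a controlled remainder. We also show that the Gaussian model is an essential hypothesis. For the exact EER, the tournament rate remains valid for bounded weights, but the Gumbel-max rate is false: with $T$ tokens and vocabulary size $V$, the exponent is $T\ln V$ rather than $T(\ln V)^2$.

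## 1 INTRODUCTION

Watermarking lets the holder of a secret key recognize text produced by an LLM. Distortion-free schemes place the signal in the sampling randomness, for example through Gumbel-max sampling (Aaronson & Kirchner (2022)) or tournament sampling (Dathathri et al. (2024)). MirrorMark (Anonymous (n.d.), hereafter *the source*) turns both into multi-bit schemes by reflecting the randomness about a point that depends on an $m$-bit symbol.

Theorem 4.1 of the source relates the EER to the number $\#\mathrm{PRF}$ of pseudorandom draws per step. It gives the exponent $\Theta(T(\ln\#\mathrm{PRF})^2-m)$ for Gumbel-max sampling and $\Theta(\Gamma^2T\log\#\mathrm{PRF})$ for tournament sampling, where $\Gamma$ depends on collision probabilities. The proof, in equations 16–83 of the source, replaces the scores by Gaussian variables and then solves for the threshold at which the two error rates coincide. A later version (Jiang et al. (2026)) also uses Gaussian estimates. We know of no other proof.

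In this work, we avoid solving for that threshold. We prove both parts for the quantity that the source computes (Theorem 4.1), using only elementary probability and the standard bounds on the Gaussian tail. Separately, we determine what happens without the Gaussian replacement (Theorem 5.1). Under that reading part (i) is false, and we prove the correct rate. The proof of Theorem 4.1 does not depend on this second result.

## 2 Warm up: The Model of the Source

As in the source, we consider one message position and treat the $T$ tokens as independent. A symbol $M\in\{0,\dots,2^m-1\}$ acts on a pseudorandom value by $\Psi_M(u)=(M/2^m-u)\bmod 1$, except that the last symbol acts as the identity. Each $\Psi_M$ is a measure-preserving bijection of $[0,1)$. Under $\mathcal H_0$, the values seen by the detector are independent and uniform. Under $\mathcal H_1$, a symbol $M^\star$ is embedded. We write $P_0,P_1$ for the two laws and $Q$ for the standard Gaussian upper tail.

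### 2.1 Gumbel Sampling

Here $\#\mathrm{PRF}=V$. Under $\mathcal H_1$, each $\Psi_{M^\star}(u_t)$ has density $Ku^{K-1}$, where $K=\kappa V$ is the effective pool size and $\kappa>0$ is fixed. For integer $K$, this is the law produced by an LLM that is uniform on $K$ tokens. The detection statistic is

$$D=\max_M D_M,\qquad D_M=-\frac1T\sum_{t=1}^T\ln\big(1-\Psi_M(u_t)\big).$$

### 2.2 Tournament Sampling

Here there are $L$ layers and $\#\mathrm{PRF}=2^{L+1}-2$. The source takes $m=1$, so the two maps are $1-u$ and $u$. Under $\mathcal H_1$, the values $\Psi_{t,\ell}=\Psi_{M^\star}(u_{t,\ell})$ are modeled as independent with densities $c_\ell+2(1-c_\ell)u$, where $c_\ell\in[0,1)$ is the collision probability of layer $\ell$. For weights $\alpha_\ell\ge0$ with average $1$, the two symbols receive the token scores $\frac12\pm X_t$, where

$$X_t=\frac1L\sum_{\ell=1}^L\alpha_\ell\Big(\Psi_{t,\ell}-\frac12\Big).$$

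Integrating the densities shows that $X_t$ has mean $0$ and variance $a/(12L)$ under $\mathcal H_0$, and mean $\delta$ and variance $v/L$ under $\mathcal H_1$, where

$$a=\frac1L\sum_\ell\alpha_\ell^2,\qquad \delta=\frac1L\sum_\ell\alpha_\ell\frac{1-c_\ell}{6},\qquad v=\frac1L\sum_\ell\alpha_\ell^2\,\frac{3-(1-c_\ell)^2}{36}.$$

In particular,

$$a\ge1,\qquad 0<\delta\le\tfrac16,\qquad \tfrac{a}{18}\le v\le\tfrac{a}{12}. \tag{1}$$

The source analyzes the statistic $D_{\rm tok}=\frac1T\sum_t|X_t|$, up to an additive $\frac12$. Its collision factor $\Gamma(c)$, defined in its equation 66, is

$$\Gamma=\frac{\delta}{\kappa_0+\sqrt v},\qquad \kappa_0=\sqrt{\frac{1-2/\pi}{12}}.$$

### 2.3 Detection

The EER is the common value of the false positive rate (FPR) and the false negative rate (FNR) at a threshold $\tau$ where they agree. Such a threshold exists in every case below, because the rates move continuously between $0$ and $1$ in opposite directions.

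The **exact EER**, $\mathrm{EER}^{\rm ex}$, of a statistic $D$ uses $\mathrm{FPR}(\tau)=P_0(D>\tau)$ and $\mathrm{FNR}(\tau)=P_1(D\le\tau)$.

The **theoretical EER**, $\mathrm{EER}^{\rm th}$, is the quantity computed in the source (its equations 20–21 and 49–56). It uses

$$\mathrm{FPR}(\tau)=1-(1-Q(x))^n,\qquad \mathrm{FNR}(\tau)=Q(y),\qquad x=\frac{\tau-\mu_0}{\sigma_0},\quad y=\frac{\mu_1-\tau}{\sigma_1}. \tag{2}$$

For Gumbel-max sampling, $n=2^m$, and $\mu_i,\sigma_i$ are the mean and standard deviation of $D_{M^\star}$ under $\mathcal H_i$. For tournament sampling, $n=1$, and $\mu_i,\sigma_i$ are those of $D_{\rm tok}$ after each $X_t$ is replaced by a Gaussian variable with the same mean and variance.

## 3 The One-Threshold Method

The method rests on a folklore observation.

**Lemma 3.1** *For every $\tau$, the EER lies between $\mathrm{FPR}(\tau)$ and $\mathrm{FNR}(\tau)$.*

*Proof.* FPR is nonincreasing and FNR is nondecreasing. Hence $\mathrm{FNR}\le\mathrm{EER}\le\mathrm{FPR}$ to the left of a crossing point, and the reverse inequalities hold to its right. ∎

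Thus any estimate that both rates satisfy at one threshold also holds for the EER. To choose a threshold in equation 2, put

$$z=\frac{\mu_1-\mu_0}{\sigma_0+\sigma_1},\qquad w=\frac{\sigma_0}{\sigma_0+\sigma_1}.$$

Every threshold satisfies

$$wx+(1-w)y=z,\qquad\text{and hence}\qquad y^2=z^2-w(x^2-y^2)+w(1-w)(x-y)^2. \tag{3}$$

For $n=1$, the choice $x=y=z$ gives the classical formula $\mathrm{EER}^{\rm th}=Q(z)$ (Poh & Bengio (2005)). For $n=2^m$, we choose $x^2-y^2=2m\ln2$. The two rates then have the same exponential factor $2^me^{-x^2/2}=e^{-y^2/2}$, and equation 3 displays its dependence on $m$.

## 4 Theoretical EER for MirrorMark

We now state the theorem of the source, with its limits made explicit. Appendix B contains the proof.

**Theorem 4.1** *In the model of Section 2, the following hold uniformly in $T\ge1$.*

**(i) Gumbel-max sampling.** *Fix $0<\theta<1/(2\ln2)$. As $V\to\infty$, uniformly in $0\le m\le\theta T(\ln V)^2$,*

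$$\ln\mathrm{EER}^{\rm th}_{\rm Gumbel}=-\Theta\big(T(\ln\#\mathrm{PRF})^2-m\big). \tag{4}$$

*More precisely,*

$$\ln\mathrm{EER}^{\rm th}_{\rm Gumbel}=-\frac{z^2}{2}+wm\ln2-\ln\big(z\sqrt{2\pi}\big)+O\Big(\frac{1+m^2}{z^2}\Big), \tag{5}$$

*where $z$ and $w$ do not depend on $m$ and, with $\gamma$ denoting Euler's constant,*

$$z=\frac{\sqrt T\,\big(\ln(\kappa V)+\gamma-1+o(1)\big)}{1+\pi/\sqrt6},\qquad w=\frac{1+o(1)}{1+\pi/\sqrt6}. \tag{6}$$

**(ii) Tournament sampling.** *As $\Gamma^2L\to\infty$, uniformly in the weights and collision probabilities,*

$$\ln\mathrm{EER}^{\rm th}_{\rm tour}=-\Big(\frac12+o(1)\Big)\Gamma_a^2\,TL=-\Theta\big(\Gamma^2\,T\log\#\mathrm{PRF}\big), \tag{7}$$

*where $\Gamma_a=\delta/(\kappa_0\sqrt a+\sqrt v)\in[\Gamma/2,\Gamma]$. Moreover, $0<\Gamma<0.41$, and $\Gamma$ decreases in each $c_\ell$ with $\alpha_\ell>0$.*

Equations 4 and 7 are the two assertions of the source. Equation 5 recovers the leading term, the term linear in $m$, and the logarithmic term of its equation 41.

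The source gives no range for $m$, but one is necessary, and the constant $1/(2\ln2)$ is the largest possible (Remark B.1). In part (ii), the source sets $a=1$, so that $\Gamma_a=\Gamma$, and lets $L\to\infty$ at a fixed collision level. This is a special case of our limit. The bound $\Gamma<0.41$ implies its bound $\Gamma\le0.694$.

## 5 Evaluations

### 5.1 Comparison with the Earlier Proof

Table 1: Steps of the earlier proof and their replacements. Numbers in the middle column refer to the source.

| Step | Source | This paper |
|---|---|---|
| Dependence on $m$ | Drop a logarithmic term and perturb the threshold about $m=0$, without error bounds (equations 22–34) | Monotonicity and the identity in equation 3 |
| Gumbel-max moments | Beta log-moments, digamma and trigamma asymptotics (equations 18–19, 35–39, Lemma C.3) | A maximum of exponentials is a sum of independent gaps |
| Tournament rate | Folded-normal formulas, their limits, and an expansion of the exponent (equations 47–75, Lemma C.2) | One use of dominated convergence |

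### 5.2 Robustness to the Gaussian Replacement

The central limit theorem does not control probabilities as small as those in Theorem 4.1, so the exact EER needs its own argument. Appendix C proves the following.

**Theorem 5.1** *Consider the model of Section 2.*

**(i) Gumbel-max sampling.** *For all $K\ge3$, $T\ge1$ and $m\ge0$,*

$$\frac1{1+K^T}\le\mathrm{EER}^{\rm ex}_{\rm Gumbel}\le2^m\Big(\frac{e^2\lceil\ln K\rceil^2}{K}\Big)^T.$$

*Hence $\ln\mathrm{EER}^{\rm ex}_{\rm Gumbel}=-T\ln V+O(T\ln\ln V+m)$ as $V\to\infty$.*

**(ii) Tournament sampling.** *Let $D$ be either $D_{\rm tok}$ or the statistic $|\frac1T\sum_tX_t|$ of the weighted-mean detector in Algorithm 2 of the source. If $\delta^2L\ge16a$, then*

$$\tfrac14e^{-36\delta^2TL}\le\mathrm{EER}^{\rm ex}_{\rm tour}\le e^{-\delta^2TL/(4a)}.$$

*Hence $\ln\mathrm{EER}^{\rm ex}_{\rm tour}=-\Theta(\Gamma^2T\log\#\mathrm{PRF})$ as $\Gamma^2L\to\infty$ with $a$ bounded.*

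By part (i), equation 4 fails for the exact EER, already for a uniform LLM and $m=1$. This concerns the asymptotic order, and does not rule out good numerical agreement at moderate error rates. Part (ii) retains the assumption of independent layers, and we make no claim about dependent ones.

## 6 Conclusion

The theoretical EER of MirrorMark can be read off at one convenient threshold. This gives a short proof of both parts of the main theorem, including their constants. For the exact EER, the tournament rate survives, whereas the quadratic dependence on $\ln V$ in the Gumbel-max rate comes from the Gaussian replacement.

## References

Scott Aaronson and Hendrik Kirchner. Watermarking of large language models. Talk slides, 2022.

Anonymous. MirrorMark: A distortion-free multi-bit watermark for large language models. Manuscript under double-blind review, n.d.

Paweł Batorski, Przemysław Spurek, and Paul Swoboda. CertMark: Distortion-free multi-bit watermarking with certified decoding. *arXiv:2609.33332*, 2026.

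Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

Sumanth Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 634:818–823, 2024.

Pierre Fernandez, Antoine Chaffin, Karim Tit, Vivien Chappelier, and Teddy Furon. Three bricks to consolidate watermarks for large language models. In *IEEE WIFS*, 2023.

Robert D. Gordon. Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Annals of Mathematical Statistics*, 12:364–366, 1941.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Baihe Huang, Hanlin Zhu, Banghua Zhu, Kannan Ramchandran, Michael I. Jordan, Jason D. Lee, and Jiantao Jiao. Towards optimal statistical watermarking. *arXiv:2312.07930*, 2023.

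Ya Jiang, Massieh Kordi Boroujeny, Surender Suresh Kumar, and Kai Zeng. MirrorMark: Generalizable mirrored sampling for multi-bit LLM watermarking. *arXiv:2601.22246*, 2026.

Xiang Li, Feng Ruan, Huiyuan Wang, Qi Long, and Weijie J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *arXiv:2404.01245*, 2024.

Norman Poh and Samy Bengio. How do correlation and variance of base-experts affect fusion in biometric authentication tasks? *IEEE Transactions on Signal Processing*, 53, 2005.

Alfréd Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

## A Related Work

### A.1 Gaussian estimates

The models, the factor $\Gamma$, and the leading terms in Theorem 4.1 are due to the source. Jiang et al. (2026) express the Gumbel-max estimate through the next-token entropy and combine sequences by Gaussian moment matching. The quantity $z$ is the F-ratio of biometric authentication (Poh & Bengio (2005)), and it also appears in the source. The description of exponential order statistics by independent gaps is classical (Rényi (1953)). Our contribution is to use Lemma 3.1 and equation 3 in place of the perturbation, and to shorten the moment calculations.

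### A.2 Exact error bounds

Fernandez et al. (2023) give the Beta law used in Section 2.1, and show empirically that Gaussian tests underestimate small false positive rates. Li et al. (2024) derive large-deviation rates for the false negative rate at a fixed false positive rate. Their equation 8 writes the likelihood ratio as a product of token probabilities, which is the mechanism behind our lower bound in Theorem 5.1(i). Huang et al. (2023) study the limits that entropy places on detection. Batorski et al. (2026) certify multi-bit decoding by a union bound over exact null tails. Appendix C uses the exponential-moment method (Chernoff (1952); Hoeffding (1963)) and the usual change-of-measure argument for large-deviation lower bounds.

## B Proof for Theorem 4.1

### B.1 Gumbel-max sampling

**Moments.** Under $\mathcal H_0$, a token score is $\mathrm{Exp}(1)$, so $\mu_0=1$ and $\sigma_0=T^{-1/2}$. Under $\mathcal H_1$, it is distributed as $S_K=-\ln(1-U^{1/K})$ with $U$ uniform.

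For integer $K$, this is the law of the maximum of $K$ independent $\mathrm{Exp}(1)$ variables. By memorylessness, the successive gaps between their order statistics, starting from $0$, are independent exponentials with rates $K,K-1,\dots,1$. Therefore

$$\mathbb ES_K=\sum_{j\le K}\frac1j=\ln K+\gamma+O(1/K),\qquad \operatorname{Var}S_K=\sum_{j\le K}\frac1{j^2}=\frac{\pi^2}6+O(1/K).$$

The same estimates hold for real $K$. Indeed, with $k=\lfloor K\rfloor$, Bernoulli's inequality gives $\frac kK(1-U^{1/k})\le1-U^{1/K}\le1-U^{1/k}$, so $0\le S_K-S_k\le1/k$. Since $\mu_1=\mathbb ES_K$ and $\sigma_1^2=\operatorname{Var}(S_K)/T$, equation 6 follows.

**Threshold.** Put $h=\sqrt{2m\ln2}$. We have $z/w=(1+o(1))\sqrt T\ln V$ and $2\theta\ln2<1$. Hence there is $\varepsilon=\varepsilon(\theta)>0$ such that $wh\le(1-\varepsilon)z$ for large $V$.

As $\tau$ increases, $(x,y)$ moves from $(z,z)$ to $(z/w,0)$, and $x^2-y^2$ moves continuously from $0$ to $(z/w)^2>h^2$. Fix $\tau$ on this segment with $x^2-y^2=h^2$. Then $x\le y+h$, so equation 3 gives $z\le y+wh$. Consequently,

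$$\varepsilon z\le y\le z\le x,\qquad x-y=\frac{h^2}{x+y}\le\frac{h^2}{z}. \tag{8}$$

**Error rates.** By equation 8, both $\ln x$ and $\ln y$ equal $\ln z+O(m/z^2)$. Put $q=2^mQ(x)$. Since $2^me^{-x^2/2}=e^{-y^2/2}$, the tail estimate in Lemma B.2 shows that both $\ln q$ and $\ln\mathrm{FNR}(\tau)$ equal

$$-\frac{y^2}2-\ln\big(z\sqrt{2\pi}\big)+O\Big(\frac{1+m}{z^2}\Big). \tag{9}$$

So does $\ln\mathrm{FPR}(\tau)$, because $q-q^2/2\le\mathrm{FPR}(\tau)\le q$ and $q\le e^{-\varepsilon^2z^2/2}=O(z^{-2})$. By Lemma 3.1, so does $\ln\mathrm{EER}^{\rm th}$.

Since $\varepsilon z\le y\le z$ and $m=O(z^2)$, expression 9 is $-\Theta(z^2)=-\Theta(T(\ln V)^2)$. This is equation 4, because $m\le\theta T(\ln V)^2$ with $\theta<1$. Finally, equations 3 and 8 give $y^2=z^2-2wm\ln2+O(m^2/z^2)$. Substituting this into expression 9 proves equation 5. ∎

### B.2 Tournament sampling

Let $G$ be standard Gaussian, and put $s=\sqrt{v/L}$ and $r=\delta/s$. Then $r\ge\Gamma\sqrt L\to\infty$, so $s=o(\delta)$.

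Under $\mathcal H_0$, the Gaussian version of $|X_t|$ is $\sqrt{a/(12L)}\,|G|$. By equation 1 and $\operatorname{Var}|G|=1-2/\pi$, we obtain $\mu_0=O(s)$ and $\sigma_0=\kappa_0\sqrt{a/(LT)}$.

Under $\mathcal H_1$, it is $|\delta+sG|=\delta+s(|r+G|-r)$. The variable $|r+G|-r$ equals $G$ when $G\ge-r$, and its absolute value is at most $|G|$. By dominated convergence, it tends to $G$ in mean square. Thus $\mu_1=\delta+o(s)$ and $\sigma_1=(1+o(1))\sqrt{v/(LT)}$, where the rates of convergence depend only on $r$. Therefore

$$z=(1+o(1))\frac{\delta\sqrt{LT}}{\kappa_0\sqrt a+\sqrt v}=(1+o(1))\,\Gamma_a\sqrt{LT}.$$

By equation 1 and $18\kappa_0^2<1$, we have $\kappa_0\le\kappa_0\sqrt a\le\sqrt v$. Hence $\Gamma/2\le\Gamma_a\le\Gamma$, and $z\to\infty$. Now equation 7 follows from $\mathrm{EER}^{\rm th}=Q(z)$, Lemma B.2, and $L\le\log_2\#\mathrm{PRF}\le L+1$.

If $\alpha_\ell>0$, raising $c_\ell$ lowers $\delta$ and raises $v$, so it lowers $\Gamma$. Finally, equation 1 gives $0<\Gamma\le\frac16/(\kappa_0+18^{-1/2})<0.41$. ∎

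**Remark B.1** Suppose in part (i) that $m\ge\theta T(\ln V)^2$ with fixed $\theta>1/(2\ln2)$. At $\tau=\mu_1$, we have $\mathrm{FNR}=\frac12$ and $x=(1+o(1))\sqrt T\ln V$. Then $2^mQ(x)\to\infty$, so $\mathrm{FPR}\to1$. By Lemma 3.1, $\mathrm{EER}^{\rm th}\ge\frac12$ for large $V$, and there is no decay.

**Lemma B.2** (Gordon (1941)) *For $s>0$ and $\varphi(s)=e^{-s^2/2}/\sqrt{2\pi}$, we have $\frac{s}{1+s^2}\varphi(s)\le Q(s)\le\frac1s\varphi(s)$. In particular, $\ln Q(s)=-s^2/2-\ln(s\sqrt{2\pi})+O(s^{-2})$.*

## C Proof for Theorem 5.1

### C.1 Gumbel-max sampling

**Lower bound.** The density of $P_1$ with respect to $P_0$ is at most $K^T$. At the equal-error threshold,

$$1-\mathrm{EER}^{\rm ex}=P_1(D>\tau)\le K^TP_0(D>\tau)=K^T\,\mathrm{EER}^{\rm ex}.$$

**Upper bound.** Put $j=\lceil\ln K\rceil\ge2$ and $\tau=\ln(K/(ej))$, so that $\tau\le j$. Under $\mathcal H_0$, the token score $S$ of any symbol satisfies $\mathbb Ee^{(1-1/j)S}=j$. Under $\mathcal H_1$, the token score of $M^\star$ satisfies

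$$\mathbb Ee^{-jS}=\int_0^1(1-u)^jKu^{K-1}\,du=\frac{j!}{(K+1)\cdots(K+j)}\le\Big(\frac jK\Big)^j.$$

Markov's inequality, a union bound over symbols, and $D\ge D_{M^\star}$ give

$$\mathrm{FPR}(\tau)\le2^m\big(je^{-\tau+\tau/j}\big)^T\le2^m\Big(\frac{e^2j^2}K\Big)^T,\qquad \mathrm{FNR}(\tau)\le\Big(\frac{je^\tau}K\Big)^{jT}=e^{-jT}\le K^{-T}.$$

Lemma 3.1 completes the proof. ∎

### C.2 Tournament sampling

Write $\bar X=\frac1T\sum_tX_t$. Both statistics satisfy $\bar X\le D\le D_{\rm tok}$.

**Upper bound.** The statistic $D_{\rm tok}$ is the maximum of the $2^T$ averages $\frac1T\sum_t\pm X_t$. Each has mean $0$ under $P_0$, while $\bar X$ has mean $\delta$ under $P_1$. Each is a sum of $TL$ independent terms whose squared ranges add up to $a/(TL)$. Hence Lemma C.1 gives

$$\mathrm{FPR}(\delta/2)\le2^Te^{-\delta^2TL/(2a)},\qquad \mathrm{FNR}(\delta/2)\le e^{-\delta^2TL/(2a)}.$$

Since $\delta^2L\ge16a$, both are at most $e^{-\delta^2TL/(4a)}$, and Lemma 3.1 applies.

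**Lower bound.** Let $P_2$ make the $\Psi_{t,\ell}$ independent with density $1+6\delta\operatorname{sign}(u-\frac12)$, which is nonnegative by equation 1. Then $X_t$ has mean $3\delta/2$ under $P_2$.

A variable in $[0,1]$ has variance at most $\frac14$. Thus, under either $P_1$ or $P_2$,

$$\mathbb E|X_t-\mathbb EX_t|\le\tfrac12\sqrt{a/L}\le\delta/8.$$

By Markov's inequality, the event $\frac1T\sum_t|X_t-\mathbb EX_t|<\delta/4$ has probability at least $\frac12$ under each law. Put $\tau=5\delta/4$. Under $P_1$ this event forces $D\le D_{\rm tok}<\tau$, and under $P_2$ it forces $D\ge\bar X>\tau$. Hence $\mathrm{FNR}(\tau)\ge\frac12$ and, by the Cauchy–Schwarz inequality,

$$\frac14\le P_2(D>\tau)^2\le\mathrm{FPR}(\tau)\int\Big(\frac{dP_2}{dP_0}\Big)^2dP_0=\mathrm{FPR}(\tau)\,(1+36\delta^2)^{TL}.$$

Both rates are therefore at least $\frac14e^{-36\delta^2TL}$, and Lemma 3.1 gives the lower bound. The asymptotic statement follows because equation 1 implies $4\delta^2/a\le\Gamma^2\le18\delta^2/a$. ∎

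**Lemma C.1** (Hoeffding (1963)) *Let $Y$ be a sum of independent variables lying in intervals of lengths $b_i$. For $s>0$, each of $\Pr(Y-\mathbb EY\ge s)$ and $\Pr(Y-\mathbb EY\le-s)$ is at most $\exp(-2s^2/\sum_ib_i^2)$.*
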